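\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OT}{\mathsf{OT}}
\newcommand{\KL}{\mathsf{D}_{\mathsf{KL}}}
\newcommand{\nm}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[The regularization threshold of neural entropic optimal transport]{The Regularization Threshold of Neural Entropic Optimal Transport in High Dimensions}
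\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Entropic optimal transport (EOT) can be estimated by maximizing its semi-dual objective over shallow ReLU networks with bounded weights. Existing guarantees for this estimator prescribe a weight bound that grows faster than exponentially with the dimension $d$. We ask how large the bound has to be. For distributions on the Euclidean unit ball, all $d\geq2$, and all regularization parameters $\eps\leq1$, we show that the smallest bound $a_\star$ under which the estimator is consistent satisfies $\log a_\star\asymp\log d+d\log\big(1+1/(d\eps^2)\big)$, with universal constants. For fixed $\eps$, we obtain $a_\star=d+O(\sqrt d)$. Consequently, polynomially large weights, width, and sample size suffice exactly when $\eps\gtrsim1/\sqrt{\log d}$. The same threshold decides whether shallow networks of polynomial width can approximate the EOT plan, even with arbitrary activations and unrestricted weights. The upper bound rests on a dimension-free estimate $\exp(O(\eps^{-2}))$ for the Barron norm of log-Laplace transforms, which we prove by induction on the radius of the ball.
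\end{abstract}

\maketitle

\section{Introduction}

Optimal transport compares probability measures $\mu,\nu$ on $\RR^d$ by minimizing an expected cost over the set $\Pi(\mu,\nu)$ of their couplings. In statistics and machine learning it is usually regularized by the Kullback--Leibler (KL) divergence \cite{Cut13}. For the cost $c(x,y)=\frac12\|x-y\|^2$, this gives the entropic optimal transport (EOT) problem
\begin{equation}\label{eq:EOT}
\OT^\eps(\mu,\nu)\coloneqq\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\eps\KL(\pi\|\mu\otimes\nu).
\end{equation}
For distributions on a ball of fixed radius, the plug-in estimate of \eqref{eq:EOT} from $n$ samples has error at most $e^{O(1/\eps)}n^{-1/2}$, whatever the dimension \cite{RS22}.

To handle large, high-dimensional datasets, Wang and Goldfeld \cite{WG24} proposed a neural estimator (NE). It maximizes the empirical semi-dual objective over shallow ReLU neural networks (NNs) with $k$ neurons, whose weights are bounded in terms of a parameter $a$. Their error bound is of order $k^{-1/2}+n^{-1/2}$, provided that
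\begin{equation}\label{eq:old_a}
a=C(d)\big(1+\eps^{-\lfloor d/2\rfloor-2}\big).
\end{equation}
The constant $C(d)$ grows faster than exponentially and also multiplies the error. Their second bound takes $a=\log k$ and applies once $\log k$ exceeds \eqref{eq:old_a}. Yet their experiments, which include uniform data inside the unit ball with $\eps=1/2$, succeed in dimension $128$ with $256$ neurons. This raises the question studied here: \emph{how large must the weight bound be, and for which $\eps$ does a shallow NN avoid the curse of dimensionality?}

\subsection{Contributions}

Let $a_\star(d,\eps)$ be the smallest weight bound under which the NE is consistent for all pairs of distributions on the Euclidean unit ball. We prove that, for all $d\geq2$ and $\eps\in(0,1]$,
\begin{equation}\label{eq:law}
\log a_\star(d,\eps)\asymp\log d+H(d,\eps),\qquad H(d,\eps)\coloneqq d\log\Big(1+\frac1{d\eps^2}\Big).
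\end{equation}
Thus $a_\star$ grows exponentially with the dimension only until $d\asymp\eps^{-2}$, where the exponential factor saturates at $\exp(\Theta(\eps^{-2}))$. For fixed $\eps$, the ratio $a_\star/d$ tends to one. For every $a\geq a_\star$, the NE has error
\[
O\big(d^2e^{C/\eps^2}k^{-1}+e^{2/\eps}n^{-1/2}\big),
\]
with no hidden dependence on $d$.

It follows that the NE works with polynomial resources if and only if $\eps\gtrsim1/\sqrt{\log d}$. We show that this threshold is a property of the single hidden layer. Below it, no shallow NN of polynomial width approximates the EOT plan in the worst case, whatever its weights and activations. By comparison, polynomially many samples suffice for the cost down to $\eps\asymp1/\log d$.

\subsection{Related Literature}

The closest works are \cite{WG24} and its extended version \cite{WG26}. Following \cite{SG22}, both derive an NN representation of the EOT potential from bounds on about $d/2$ of its derivatives, which leads to \eqref{eq:old_a}. Neither gives a lower bound on the weights or the width. Deep NN approximations of Schr\"odinger potentials, with size exponential in an intrinsic dimension, were obtained in \cite{PPY26}. For unregularized transport, membership of the potential in a Barron space \cite{Bar93} is used as an assumption in \cite{DNP22}. We know of no earlier published bound on the Barron norm of general EOT potentials that is polynomial in $d$. Our treatment of the sampling error follows \cite{RS22,Str23}.

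Up to a quadratic term, an EOT potential is the logarithm of a shallow NN with exponential activation. Compositions of shallow NNs can be exponentially hard for a single hidden layer \cite{ES16,Dan17,LGM17}. Lower bounds are also known for the maximum function \cite{SRV23} and for scores of diffusion models \cite{DB26}. These results do not determine the dependence on $\eps$ in our problem.

Our upper bound is a quantitative form of Wiener's $1/f$ lemma \cite{Wie32}. General results of this kind bound the norm of $1/f$ through the norm of $f$ and $\inf|f|$ \cite{Nik99,GK12}, whose ratio is already exponential in $1/\eps$ here. We use instead that Laplace transforms are closed under translation, up to normalization. This is combined with Wiener's localization and with the distance decrement familiar from the perceptron mistake bound \cite{Nov62}. The width lower bound annihilates ridge functions by a differential operator, a classical device \cite{DS84}, and counts dimensions as in the partial derivative method \cite{NW97}.

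\section{Background and Preliminaries}

\subsection{Notation}

Throughout, $d\geq2$ and $\eps\in(0,1]$. The Euclidean norm is $\|\cdot\|$. We write $B(v,R)$ for the closed ball with center $v$ and radius $R$, and set $B(R)=B(0,R)$ and $B=B(1)$. The Borel probability measures on $B$ form the set $\cP(B)$. The constants $C,C_0,C_1,\dots$, and those implied by $\lesssim$ and $\asymp$, are universal; $C$ may change between statements. Maximum and minimum are denoted by $\vee$ and $\wedge$. The function $H$ from \eqref{eq:law} increases in $d$, the ratio $H/d$ decreases in $d$, and
\begin{equation}\label{eq:H}
\log(1+\eps^{-2})\vee\big((d\wedge\eps^{-2})\log2\big)\leq H(d,\eps)\leq\eps^{-2}.
\end{equation}

\subsection{Entropic Optimal Transport}

Fix $\mu,\nu\in\cP(B)$. We use the following standard facts; see \cite[Section 2.2]{WG24}. For a continuous $f:B\to\RR$, let
\[
f^{c,\eps}(y)\coloneqq-\eps\log\int e^{(f(x)-c(x,y))/\eps}d\mu(x),\qquad\Gamma(f)\coloneqq\int f\,d\mu+\int f^{c,\eps}d\nu.
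\]
Then $\OT^\eps(\mu,\nu)$ is the maximum of the semi-dual objective $\Gamma$. It is also the maximum of the concave dual objective
\begin{equation}\label{eq:dual}
D(f,g)\coloneqq\int f\,d\mu+\int g\,d\nu-\eps\int\big(e^{(f(x)+g(y)-c(x,y))/\eps}-1\big)\,d\mu\otimes\nu.
\end{equation}
Maximizers $(\varphi,\psi)$ of $D$ are called EOT potentials. They are characterized by the Schr\"odinger system: the function $p(x,y)=e^{(\varphi(x)+\psi(y)-c(x,y))/\eps}$ satisfies $\int p(x,\cdot)\,d\nu=\int p(\cdot,y)\,d\mu=1$ almost everywhere. We take the continuous versions, for which these equations hold on all of $B$. Then $\psi=\varphi^{c,\eps}$, the potential $\varphi$ maximizes $\Gamma$, and the optimal plan is $d\pi^\eps_\star=p\,d\mu\otimes\nu$.

For $\rho\in\cP(B)$, define
\begin{equation}\label{eq:phirho}
L_\rho(z)\coloneqq\int e^{y\cdot z}d\rho(y),\qquad\varphi_\rho(x)\coloneqq\tfrac12\|x\|^2-\eps\log L_\rho(x/\eps).
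\end{equation}
Up to additive constants, the functions $\varphi_\rho$ are exactly the EOT potentials of pairs in $\cP(B)$ (Lemma~\ref{lem:pot}).

\section{Weights and Width of the Neural Estimator}

\subsection{EOT Neural Estimator}

Let $\phi(t)=t\vee0$. The class $\cF_{k,d}(a)$ of \cite{WG24} consists of the functions
\[
f(x)=\sum_{i=1}^k\beta_i\phi(w_i\cdot x+b_i)+w_0\cdot x+b_0
\]
with $\|w_i\|_1\vee|b_i|\leq1$ and $|\beta_i|\leq2a/k$ for $1\leq i\leq k$, and with $\|w_0\|_1\vee|b_0|\leq a$. Let $X^n,Y^n$ be independent i.i.d.\ samples of size $n$ from $\mu,\nu$, with empirical measures $\hat\mu_n,\hat\nu_n$. Write $\widehat\Gamma$ for the semi-dual objective of the pair $(\hat\mu_n,\hat\nu_n)$. The NE and its population version are
\[
\widehat\OT^\eps_{k,a}(X^n,Y^n)\coloneqq\sup_{f\in\cF_{k,d}(a)}\widehat\Gamma(f),\qquad\OT^\eps_{k,a}(\mu,\nu)\coloneqq\sup_{f\in\cF_{k,d}(a)}\Gamma(f).
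\]
A continuous function $f$ induces the neural plan $d\pi^\eps_f=e^{(f(x)+f^{c,\eps}(y)-c(x,y))/\eps}\,d\mu\otimes\nu$. Its accuracy is given by the identity \cite{MKK24,WG24}
\begin{equation}\label{eq:gap}
\OT^\eps(\mu,\nu)-\Gamma(f)=\eps\KL(\pi^\eps_\star\|\pi^\eps_f).
\end{equation}

Call $a$ \emph{admissible} if $\OT^\eps_{k,a}(\mu,\nu)\to\OT^\eps(\mu,\nu)$ as $k\to\infty$ for all $\mu,\nu\in\cP(B)$. The \emph{critical weight bound} $a_\star(d,\eps)$ is the infimum of the admissible values.

\subsection{Performance Guarantees and Lower Bounds}

We first determine $a_\star$. We then show that it governs the estimator, and finally turn to NNs with unrestricted weights. All proofs are in the appendix.

\begin{theorem}[Critical weight bound]\label{thm:weights}
There is a universal constant $C$ such that, for all $d\geq2$ and $\eps\in(0,1]$,
\[
d\vee e^{H(d,\eps)/C}\;\leq\;a_\star(d,\eps)\;\leq\;d+\sqrt d\,e^{CH(d,\eps)}.
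\]
In particular, \eqref{eq:law} holds, and $0\leq a_\star(d,\eps)-d\leq\sqrt d\,e^{C/\eps^2}$.
\end{theorem}

Theorem \ref{thm:weights} is proved in Appendix \ref{app:weights}. The term $d$ is the exact price of the quadratic part of $\varphi_\rho$, and the factor $\sqrt d$ comes from the $\ell^1$ normalization of the inner weights. The main step is to bound the spectral Barron norm of $1/L_\rho$ on a ball of radius $R=1/\eps$. We write $1-L_\rho$ as a part of small norm plus a mixture of ridge functions supported on caps of the ball. A cap at height $h$ fits in a ball of squared radius $R^2-h^2$, and recentering there only tilts $\rho$. The resulting recursion in $R^2$ does not involve $d$. For the lower bound, we spread $\rho$ over spheres in orthogonal subspaces, which turns $\log L_\rho$ into a mixture of tensor powers.

\begin{theorem}[EOT cost neural estimation]\label{thm:rate}
Write $a_\star=a_\star(d,\eps)$. If $a_\star\leq a\leq\infty$, then for all $k,n\geq1$ and $\mu,\nu\in\cP(B)$,
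\begin{align}
0\leq\OT^\eps(\mu,\nu)-\OT^\eps_{k,a}(\mu,\nu)&\leq\frac{8a_\star^2}{\eps k},\label{eq:approx}\\
\EE\Big|\widehat\OT^\eps_{k,a}(X^n,Y^n)-\OT^\eps(\mu,\nu)\Big|&\leq\frac{8a_\star^2}{\eps k}+\frac{12e^{2/\eps}}{\sqrt n}.\label{eq:total}
\end{align}
If $a<a_\star$, then there are $\mu,\nu\in\cP(B)$ and $\eta>0$ such that, almost surely,
\[
\limsup_{n\to\infty}\,\sup_{k\geq1}\,\widehat\OT^\eps_{k,a}(X^n,Y^n)\leq\OT^\eps(\mu,\nu)-\eta.
\]
\end{theorem}

The proof is in Appendix \ref{app:rate}. Since \eqref{eq:approx} also holds for the empirical measures, the NE is always close to the plug-in estimator. The last term in \eqref{eq:total} is just the plug-in error. In particular, the bound does not grow with $a$, and it covers the unrestricted choice made in the experiments of \cite{WG24}.

Large weights might seem harmless as long as the width stays moderate. The next result shows that the width meets the same obstruction. Let $\cR_{k,d}$ be the class of functions
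\[
f(x)=\sum_{j=1}^ku_j(w_j\cdot x)+Q(x),
\]
where $w_j\in\RR^d$, each $u_j:\RR\to\RR$ is continuous, and $Q$ is a polynomial of degree at most two. It contains every shallow NN of width $k$ with continuous activations.

\begin{theorem}[Width lower bound for the EOT plan]\label{thm:width}
There is a universal constant $C$ with the following property. Let $q\geq2$ and $m\geq q^2$ be integers with $36q^2m\leq d\wedge\eps^{-2}$. Then there are $\mu,\nu\in\cP(B)$ such that
\[
\KL(\pi^\eps_\star\|\pi^\eps_f)\geq e^{-Cm}\qquad\text{for all }k\leq q^m/2\text{ and all }f\in\cR_{k,d}.
\]
\end{theorem}

Theorem \ref{thm:width} is proved in Appendix \ref{app:width}, by building a bounded test function that annihilates $k$ given ridge directions but still correlates with the potential. The pair $(\mu,\nu)$ does not depend on $f$, so the bound applies to the learned NN for every sample size and training algorithm. Since $C$ does not depend on $q$, the required width can exceed any fixed power of the inverse accuracy. Together, the three theorems locate the threshold; see Appendix \ref{app:cor}.

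\begin{corollary}[Regularization threshold]\label{cor:threshold}
For a sequence $(\eps_d)_{d\geq2}$ in $(0,1]$, set $\eps=\eps_d$ in dimension $d$. The following are equivalent, where (ii)--(iv) are required to hold for some $N<\infty$ and all $d\geq2$, $\delta\in(0,1)$, and $\mu,\nu\in\cP(B)$.
\begin{enumerate}
\item[(i)] $\inf_d\eps_d\sqrt{\log d}>0$.
\item[(ii)] $a_\star(d,\eps_d)\leq d^N$.
\item[(iii)] The NE with $a=d^N$ and $k,n\geq(d/\delta)^N$ has expected error at most $\delta$.
\item[(iv)] Some $f\in\cR_{k,d}$ with $k\leq(d/\delta)^N$ satisfies $\KL(\pi^\eps_\star\|\pi^\eps_f)\leq\delta$.
\end{enumerate}
\end{corollary}

\begin{remark}[One more nonlinearity moves the threshold]\label{rem:lse}
Let $\varphi_\rho$ be the EOT potential and $\rho_k$ the empirical measure of $k$ draws from $\rho$. Then $f=\varphi_{\rho_k}$ is a quadratic plus a multiple of the logarithm of a width-$k$ NN, a parametrization like that of \cite{KGB24}. By \eqref{eq:KLbounds} below,
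\[
\EE\,\KL(\pi^\eps_\star\|\pi^\eps_f)\leq\EE\int\frac{(L_\rho-L_{\rho_k})^2}{L_\rho L_{\rho_k}}(x/\eps)\,d\mu(x)\leq\frac{e^{4/\eps}}k,
\]
because $e^{-1/\eps}\leq e^{x\cdot y/\eps}\leq e^{1/\eps}$. Hence, in the window $1/\log d\lesssim\eps\ll1/\sqrt{\log d}$, polynomial width suffices with a logarithm at the output and fails without it.
\end{remark}

\begin{remark}[Data on the cube]\label{rem:cube}
The theorems of \cite{WG24} allow all distributions on $[-1,1]^d$. There, exponential dependence on $d$ is unavoidable for small fixed $\eps$. We show at the end of Appendix \ref{app:weights} that the critical weight bound for the cube is $\gtrsim\eps(20\eps)^{-\lfloor d/3\rfloor}$ when $d\geq6$ and $\eps\leq1/4$.
\end{remark}

\section{Conclusion}

We determined the weight bound that neural EOT estimation needs on the unit ball, up to universal constants in the exponent, jointly in the dimension and the regularization. The dimension enters exponentially only until it reaches $\eps^{-2}$. Shallow NNs therefore avoid the curse of dimensionality exactly when $\eps\gtrsim1/\sqrt{\log d}$.

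Several questions remain. Our universal constants are large, and we do not know whether $\eps^2\log a_\star(\lceil\eps^{-2}\rceil,\eps)$ converges as $\eps\to0$. We make no claim that the rate $1/k$ is optimal. For the plan, our upper bound concerns the best NN in the class rather than the empirical maximizer. Finally, as in \cite{WG24}, the estimator is defined by a global maximum, and the error of gradient-based training is not addressed.

\appendix

\section{Proofs}

We start with two elementary lemmas, which are proved in Appendix \ref{app:lemmas}.

\begin{lemma}[Potentials and neural plans]\label{lem:pot}
\leavevmode
\begin{enumerate}
\item[(a)] Every pair $\mu,\nu\in\cP(B)$ has an EOT potential $\varphi_\rho$ with $\rho\in\cP(B)$. Conversely, for all $\mu,\rho\in\cP(B)$ there is $\nu\in\cP(B)$ such that $\varphi_\rho$ is an EOT potential of $(\mu,\nu)$.
\item[(b)] If $\mu$ is supported in $B(r)$, $r\leq1$, then $e^{-4r/\eps}\leq p\leq e^{4r/\eps}$ on $B(r)\times B$. For continuous $f$ and $h=(f-\varphi)/\eps$, identity \eqref{eq:gap} holds, and
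\begin{equation}\label{eq:KLbounds}
\frac{e^{-4r/\eps}}3\Big(1\wedge\inf_{t\in\RR}\|h-t\|_{L^1(\mu)}\Big)^2\leq\KL(\pi^\eps_\star\|\pi^\eps_f)\leq\int(e^h+e^{-h}-2)\,d\mu.
\end{equation}
\end{enumerate}
\end{lemma}

Let $\cG(a)$ be the infinite-width version of $\cF_{k,d}(a)$. It consists of the functions
\[
g(x)=\int\phi(w\cdot x+b)\,d\beta(w,b)+w_0\cdot x+b_0,\qquad x\in B,
\]
where $\beta$ is a signed measure on $\{\|w\|_1\vee|b|\leq1\}$ of total variation at most $2a$, and $\|w_0\|_1\vee|b_0|\leq a$. The set $\cG(a)=a\,\cG(1)$ is convex and symmetric, and it contains $\cF_{k,d}(a)$. It is compact in the uniform norm, since its members are equi-Lipschitz and the set of measures $\beta$ is weak-$*$ compact.

\begin{lemma}[Reduction to infinite width]\label{lem:inf}
\leavevmode
\begin{enumerate}
\item[(a)] For all $\mu,\nu\in\cP(B)$, we have $0\leq\max_{\cG(a)}\Gamma-\OT^\eps_{k,a}(\mu,\nu)\leq8a^2/(\eps k)$.
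\item[(b)] A finite $a$ is admissible if and only if $\varphi_\rho\in\cG(a)+\RR$ for every $\rho\in\cP(B)$. If $a_\star$ is finite, then it is admissible.
\end{enumerate}
\end{lemma}

Throughout, $\chi\geq0$ is a fixed smooth function supported in $(-1,1)$, with $\sum_{j\in\ZZ}\chi(\cdot-j)=1$ and $\chi\geq\frac12$ on $[-\frac12,\frac12]$. One may take the convolution of the indicator of $[-\frac12,\frac12]$ with a narrow even mollifier.

\subsection{Proof of Theorem \ref{thm:weights}}\label{app:weights}
\leavevmode

\medskip
\noindent\underline{Upper bound.} Let $\kappa\in(0,1]$ be a universal constant, fixed in \eqref{eq:kappa}. For a compact set $K\subset\RR^d$, define the spectral Barron norm
\[
\nm{u}_K\coloneqq\inf\Big\{\int(1+\kappa\|\omega\|)^2\,d|\zeta|(\omega):\ u(z)=\int e^{i\omega\cdot z}d\zeta(\omega)\text{ for all }z\in K\Big\},
\]
where $\zeta$ ranges over complex measures. This is a quotient norm of a weighted measure algebra, so it is complete. It dominates the uniform norm on $K$, increases with $K$, and is unchanged when $u$ and $K$ are translated together. Also, $\nm{1}_K=1$. We need three further properties.

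\begin{enumerate}
\item[(P1)] If $u$ vanishes on $K\setminus K'$, then $\nm{uv}_K\leq\nm{u}_K\nm{v}_{K'}$. Indeed, the weight is submultiplicative, and replacing $v$ by a function that agrees with it on $K'$ leaves $uv$ unchanged on $K$.
\item[(P2)] If $u:\RR\to\RR$ is smooth and supported in $[-1,1]$, $y\in B$, and $j\in\RR$, then $z\mapsto u(y\cdot z/\kappa-j)$ has norm at most $C_0\|u\|_{C^4}$, with $C_0$ independent of $\kappa$, $K$, and $d$. Indeed, one-dimensional Fourier inversion bounds the norm by $\int(1+|\xi|)^2|\hat u(\xi)|\,d\xi$.
\item[(P3)] If $u$ is smooth on $\RR^d$, then multiplying by a cutoff gives $\nm{u}_K\leq C_{d,K}\|u\|_{C^{d+3}(K+B)}$. We use this only to know that norms are finite and that the integrals below are Bochner integrals, to which the triangle inequality applies.
\end{enumerate}

Decompose $1-e^t=\sum_{j\in\ZZ}r_j(t)$, where $r_j(t)\coloneqq(1-e^t)\chi(t/\kappa-j)$. Apply (P2) to $u(s)=(1-e^{\kappa(s+j)})\chi(s)$ and use $|1-e^t|\leq|t|e^{|t|}$. For all $y\in B$ and all $K$, this gives
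\[
\nm{z\mapsto r_j(y\cdot z)}_K\leq A_j\coloneqq C_1\kappa(|j|+1)e^{\kappa(|j|+1)},
\]
with $C_1$ independent of $\kappa$. Fix $\kappa$ so small that
\begin{equation}\label{eq:kappa}
A_{-1}+A_0+A_1\leq\tfrac12.
\end{equation}

\begin{proposition}[Barron norm of log-Laplace transforms]\label{prop:main}
For all $d$, $\rho\in\cP(B)$, and $R\geq1$,
\[
\nm{1/L_\rho}_{B(R)}\leq4e^{CR^2},\qquad\nm{\log L_\rho}_{B(R)}\leq\exp\big(Cd\log(1+R^2/d)\big).
\]
\end{proposition}

\begin{proof}
For $v\in\RR^d$, let $\rho^v\in\cP(B)$ be the tilted measure $d\rho^v(y)=e^{y\cdot v}d\rho(y)/L_\rho(v)$. Then
\begin{equation}\label{eq:tilt}
L_\rho(v+z)=L_\rho(v)L_{\rho^v}(z),\qquad|\log L_\rho(v)|\leq\|v\|.
\end{equation}

\emph{Step 1: the reciprocal.} Fix $d$. Set $M(s)\coloneqq\sup_{\rho\in\cP(B)}\nm{1/L_\rho}_{B(\sqrt s)}$ for $s\geq0$, and $M(s)\coloneqq0$ for $s<0$. This function is nondecreasing. It is finite by (P3), because the derivatives of $1/L_\rho$ are locally bounded uniformly in $\rho$. From $1/L_\rho=1+(1-L_\rho)/L_\rho$ we get
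\begin{equation}\label{eq:resolvent}
\frac1{L_\rho(z)}=1+\sum_{j\in\ZZ}\int\frac{r_j(y\cdot z)}{L_\rho(z)}\,d\rho(y),
\end{equation}
where only finitely many terms are nonzero on $B(\sqrt s)$. By (P1) and \eqref{eq:kappa}, the terms with $|j|\leq1$ have total norm at most $M(s)/2$.

Now let $|j|\geq2$ and $y\in B$. Put $h_j=\kappa(|j|-1)$ and $v=\sgn(j)h_jy$. If $z\in B(\sqrt s)$ and $r_j(y\cdot z)\neq0$, then $\sgn(j)\,y\cdot z\geq h_j$, and hence
\[
\|z-v\|^2=\|z\|^2-2h_j\sgn(j)\,y\cdot z+h_j^2\|y\|^2\leq s-h_j^2.
\]
So the $j$th term vanishes if $s<h_j^2$. Otherwise, (P1) applies with $K'=B\big(v,(s-h_j^2)^{1/2}\big)$, and \eqref{eq:tilt} gives $\nm{1/L_\rho}_{K'}\leq e^{h_j}M(s-h_j^2)$. Taking norms in \eqref{eq:resolvent}, and then the supremum over $\rho$, yields
\begin{equation}\label{eq:recursion}
M(s)\leq1+\tfrac12M(s)+\sum_{|j|\geq2}A_je^{h_j}M(s-h_j^2).
\end{equation}
By dominated convergence, there is a universal $C_2$ with $\sum_{|j|\geq2}A_je^{h_j-C_2h_j^2}\leq\frac14$. The number $M_\ast=\sup_{0\leq s\leq R^2}e^{-C_2s}M(s)$ is finite, and \eqref{eq:recursion} gives $M_\ast\leq1+\frac12M_\ast+\frac14M_\ast$. Thus $M_\ast\leq4$, which is the first claim.

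\emph{Step 2: the logarithm.} With $\rho_t=(1-t)\delta_0+t\rho\in\cP(B)$, we have $L_{\rho_t}=1+t(L_\rho-1)$, and so
\[
\log L_\rho=(L_\rho-1)\int_0^1\frac{dt}{L_{\rho_t}}.
\]
Moreover, $\nm{L_\rho-1}_{B(R)}\leq\sum_{|j|\leq R/\kappa+1}A_j\lesssim e^{2R}$. By Step 1 and (P1),
\begin{equation}\label{eq:dimfree}
\nm{\log L_\rho}_{B(R)}\leq e^{C_3R^2}\qquad(R\geq1).
\end{equation}
If $R^2\leq d$, then $R^2\log2\leq d\log(1+R^2/d)$, and the second claim follows.

\emph{Step 3: the case $R^2>d$.} The functions $\chi_v(z)=\prod_{i=1}^d\chi(z_i-v_i)$, $v\in\ZZ^d$, form a partition of unity. Each is supported in $B(v,\sqrt d)$ and has norm at most $C_4^d$, by (P1) and by (P2) with $y=\kappa e_i$. Only those with $\|v\|\leq2R$ can be nonzero on $B(R)$. The unit cubes centered at these $v$ lie in $B(3R)$, so their number is at most $\operatorname{vol}B(3R)\leq(13R/\sqrt d)^d$. For each such $v$, \eqref{eq:tilt} and \eqref{eq:dimfree} give $\nm{\log L_\rho}_{B(v,\sqrt d)}\leq2R+e^{C_3d}$. By (P1),
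\[
\nm{\log L_\rho}_{B(R)}\leq\big(13C_4R/\sqrt d\big)^d\big(2R+e^{C_3d}\big).
\]
Each of $2^d$, $R$, and $(R/\sqrt d)^d$ is at most $(1+R^2/d)^d$, which completes the proof.
\end{proof}

We pass from Fourier modes to ReLU neurons as in \cite{KB18}. For $u\in C^2[-1,1]$ and $|s|\leq1$, Taylor's formula reads
\begin{equation}\label{eq:taylor}
u(s)=u(0)+u'(0)s+\int_0^1\big[u''(t)\phi(s-t)+u''(-t)\phi(-s-t)\big]dt.
\end{equation}
Applying it in each coordinate shows that $\frac12\|x\|^2\in\cG(d)$. Next, apply it to $u(s)=\eps\cos(\|\omega\|s/\eps+\vartheta)$ with $s=\omega\cdot x/\|\omega\|$. Writing $\phi(\pm s-t)=\sqrt d\,\phi\big((\pm s-t)/\sqrt d\big)$ to meet the $\ell^1$ constraint, we find that
\[
\eps\cos(\omega\cdot x/\eps+\vartheta)\in\cG\big(\sqrt d\,\eps^{-1}(1+\|\omega\|)^2\big)\qquad(\omega\in\RR^d,\ \vartheta\in\RR).
\]
Take a measure $\zeta=e^{i\vartheta(\omega)}|\zeta|$ that represents $\log L_\rho$ on $B(1/\eps)$ and attains its norm up to a factor of two. Integrating against $|\zeta|$ gives
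\[
\varphi_\rho\in\cG\Big(d+2\kappa^{-2}\eps^{-1}\sqrt d\,\nm{\log L_\rho}_{B(1/\eps)}\Big).
\]
Proposition \ref{prop:main}, Lemma \ref{lem:inf}(b), and \eqref{eq:H} now yield $a_\star\leq d+\sqrt d\,e^{CH(d,\eps)}$.

\medskip
\noindent\underline{The lower bound $a_\star\geq d$.} We use radial averaging, as in \cite{Woj22}. Lemma \ref{lem:inf}(b) with $\rho=\delta_0$ gives $\frac12\|x\|^2\in\cG(a_\star)+\RR$; let $\beta$ be the corresponding measure. Let $\Theta$ be the first coordinate of a uniform unit vector in $\RR^d$. Averaging over the orthogonal group shows that $\EE\,u(r\Theta)-r^2/2$ equals a constant $t_0$ for $r\in[0,1]$, where
\[
u(s)=\frac12\int\big[\phi(\|w\|s+b)+\phi(-\|w\|s+b)\big]d\beta(w,b).
\]
The distribution $u''$ is a measure of total variation at most $2a_\star$. Since $\EE\,\Theta^2=1/d$, the even continuous function $u_0(s)=u(s)-ds^2/2-t_0$ satisfies $\EE\,u_0(r\Theta)=0$. That is,
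\[
\int_0^ru_0(s)(r^2-s^2)^{(d-3)/2}ds=0\qquad(0<r\leq1).
\]
After the substitution $t=s^2$, this says that the Riemann--Liouville integral of order $(d-1)/2$ of $u_0(\sqrt t)/\sqrt t$ vanishes. That operator is injective on $L^1(0,1)$, so $u_0=0$ on $[-1,1]$. Hence $u''=d$ on $(-1,1)$, and $2d\leq2a_\star$.

\medskip
\noindent\underline{The lower bound $\log a_\star\gtrsim H(d,\eps)$.} Since $a_\star\geq2$ and $H\leq\eps^{-2}$, we may assume that $\eps$ is below a small universal constant. By Lemma \ref{lem:inf}(b), every signed measure $\tau$ on $B$ that annihilates affine functions satisfies
\begin{equation}\label{eq:test}
\Big|\int\varphi_\rho\,d\tau\Big|\leq2a_\star\sup_{\|w\|_1\vee|b|\leq1}\Big|\int\phi(w\cdot x+b)\,d\tau(x)\Big|\qquad\text{for all }\rho\in\cP(B).
\end{equation}

The following construction is also used for Theorem \ref{thm:width}. For integers $q,m$ with $qm\leq d$, identify $(\RR^q)^m$ with a coordinate subspace of $\RR^d$, and write its points as $z=(z_1,\dots,z_m)$. Let $\rho_{q,m}$ be the law of a uniform unit vector in a uniformly chosen block. Then
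\[
L_{\rho_{q,m}}(z)=\frac1m\sum_{i=1}^m\ell_q(\|z_i\|),\qquad\ell_q(r)\coloneqq\EE\cosh(r\Theta_q),
\]
where $\Theta_q$ is the first coordinate of a uniform unit vector in $\RR^q$. The function $\ell_q$ is increasing and log-convex on $[0,\infty)$. Recall that $\log s=\int_0^\infty(e^{-t}-e^{-ts})\,dt/t$. Hence, for every compactly supported signed measure $\gamma$ on $(\RR^q)^m$ of total mass zero,
\begin{equation}\label{eq:frullani}
-\int\log L_{\rho_{q,m}}\,d\gamma=\int_0^\infty\Big(\int\prod_{i=1}^me^{-t\ell_q(\|z_i\|)}\,d\gamma(z)\Big)\frac{dt}t.
\end{equation}

\emph{Case $d\geq6$.} Take $q=3$, so that $\ell_3(r)=\sinh(r)/r$. Suppose that $2\leq m\leq d/3$ and $T\coloneqq1/(\eps\sqrt m)\geq4$. Let $\sigma_r$ be the uniform law on the sphere of radius $r$ in $\RR^3$, let $\gamma=(\sigma_{T-1}-\sigma_T)^{\otimes m}$, and let $\tau$ be the image of $\gamma$ under $z\mapsto\eps z$. Then $\tau$ is supported in $B$. Since $m\geq2$, it annihilates every function of a single block, and hence $\|x\|^2$ and all affine functions. By \eqref{eq:frullani},
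\[
\int\varphi_{\rho_{3,m}}d\tau=\eps\int_0^\infty\big(e^{-t\ell_3(T-1)}-e^{-t\ell_3(T)}\big)^m\frac{dt}t\geq\eps\,5^{-m}\log2.
\]
For the inequality, note that the integrand is nonnegative and that $\ell_3(T)/\ell_3(T-1)\geq e(T-1)/T\geq2$. The difference of exponentials is therefore at least $1/5$ when $t\ell_3(T-1)\in[\frac12,1]$.

The Fourier transform of $\sigma_r$ is $\sin(r\|\xi\|)/(r\|\xi\|)$, and its derivative in $r$ is at most $2/r$ in absolute value. Hence $\|\hat\tau\|_\infty\leq(4/T)^m$. For $|b|\leq1$, the function $s\mapsto\phi(s+b)$ on $[-1,1]$ extends to $\RR$ with universally bounded $H^1$ norm. The Fourier transform of this extension has universally bounded $L^1$ norm. As $|w\cdot x|\leq1$, the supremum in \eqref{eq:test} is $\lesssim(4/T)^m$. We conclude that, for some $C_5\geq1$,
\begin{equation}\label{eq:lowerT}
a_\star\geq C_5^{-1}\eps\,(T/20)^m.
\end{equation}

Set $C_6=(40C_5)^4$ and choose $m=\lfloor d/3\rfloor\wedge\lfloor(C_6\eps)^{-2}\rfloor$. For $\eps\leq1/(2C_6)$ we have $m\geq2$ and $T\geq C_6$. Substituting $\eps=1/(T\sqrt m)$ in \eqref{eq:lowerT} gives
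\[
a_\star\geq\Big(\frac{\sqrt T}{40C_5}\Big)^m\geq T^{m/4}\geq(1+T^2)^{m/16}=e^{H(m,\eps)/16}.
\]
If $m=\lfloor d/3\rfloor$, then $m\geq d/4$, so $H(m,\eps)\geq H(d,\eps)/4$. Otherwise, $H(m,\eps)\geq m\log2\gtrsim\eps^{-2}\geq H(d,\eps)$.

\emph{Case $2\leq d\leq5$.} Here $H(d,\eps)\lesssim\log(1/\eps)$, so it suffices to show $a_\star\gtrsim\eps^{-1/4}$. Work in a coordinate plane, and let $\sigma_r$ now be uniform on the circle of radius $r$. Take $\rho$ proportional to $\delta_0+e^{-1/(2\eps)}\sigma_1$. Since $e^r/\sqrt{1+r}\lesssim\ell_2(r)\leq e^r$, on the unit disc we have
\[
\eps\log L_\rho(x/\eps)=\phi\big(\|x\|-\tfrac12\big)+O\big(\eps\log(1/\eps)\big).
\]
With $h=\sqrt\eps$ and $\tau=\sigma_{1/2+h}-2\sigma_{1/2}+\sigma_{1/2-h}$, it follows that $|\int\varphi_\rho\,d\tau|\geq h/2$ for small $\eps$. For $w$ in the plane, the derivative of $r\mapsto\int\phi(w\cdot x+b)\,d\sigma_r$ is $\pi^{-1}\phi(\|w\|^2-b^2/r^2)^{1/2}$. This is $\frac12$-H\"older on $[\frac14,1]$, uniformly over $|b|\leq1$. The supremum in \eqref{eq:test} is thus $\lesssim h^{3/2}$, and $a_\star\gtrsim h^{-1/2}=\eps^{-1/4}$. This proves Theorem \ref{thm:weights}.\qed

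\medskip
\noindent\emph{Proof of Remark \ref{rem:cube}.} On $[-1,1]^d$ we still have $|w\cdot x|\leq1$ for $\|w\|_1\leq1$. The proofs of Lemmas \ref{lem:pot} and \ref{lem:inf} therefore apply to the cube, with $4d/\eps$ in place of $4r/\eps$. For $T=1/\eps$ and $m=\lfloor d/3\rfloor$, the measure $\tau$ from the case $d\geq6$ is supported in the cube. The derivation of \eqref{eq:lowerT} is unchanged and gives the claim.\qed

\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}
\leavevmode

\medskip
\noindent\underline{Approximation error.} By Lemmas \ref{lem:pot}(a) and \ref{lem:inf}(b), $\max_{\cG(a_\star)}\Gamma=\OT^\eps(\mu,\nu)$. Lemma \ref{lem:inf}(a) and monotonicity in $a$ give \eqref{eq:approx}.

\medskip
\noindent\underline{Estimation error.} Apply \eqref{eq:approx} to $(\hat\mu_n,\hat\nu_n)$. It remains to bound the plug-in error, for which we repeat the concavity argument of \cite{RS22,Str23}. Let $(\varphi,\psi)$ and $(\hat\varphi,\hat\psi)$ be the population and empirical potentials, with first components of the form \eqref{eq:phirho}. On $B$, the first components are bounded by $3/2$ and the second by $7/2$. Let $\widehat D$ be the dual objective \eqref{eq:dual} of the empirical pair, and put
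\[
U=\frac1n\sum_{i=1}^n\Big|1-\frac1n\sum_{j=1}^np(X_i,Y_j)\Big|,\qquad V=\frac1n\sum_{j=1}^n\Big|1-\frac1n\sum_{i=1}^np(X_i,Y_j)\Big|.
\]
Lemma \ref{lem:pot}(b) gives $\int p^2\,d\mu\otimes\nu\leq e^{4/\eps}$. By the Schr\"odinger system, $\EE U\vee\EE V\leq e^{2/\eps}n^{-1/2}$. Bounding the concave function $\widehat D$ by its tangent at $(\varphi,\psi)$ gives
\[
0\leq\OT^\eps(\hat\mu_n,\hat\nu_n)-\widehat D(\varphi,\psi)\leq3U+7V.
\]
In addition,
\[
\big|\widehat D(\varphi,\psi)-\OT^\eps(\mu,\nu)\big|\leq\Big|\int\varphi\,d(\hat\mu_n-\mu)\Big|+\Big|\int\psi\,d(\hat\nu_n-\nu)\Big|+\eps U.
\]
The expected plug-in error is thus at most $(5+11e^{2/\eps})n^{-1/2}\leq12e^{2/\eps}n^{-1/2}$, which proves \eqref{eq:total}.

\medskip
\noindent\underline{Inconsistency.} If $a<a_\star$, then by Lemma \ref{lem:inf}(a) some pair has $\eta\coloneqq\OT^\eps(\mu,\nu)-\max_{\cG(a)}\Gamma>0$. As $g$ ranges over $\cG(a)$ and $y$ over $B$, the families $\{g\}$, $\{g^{c,\eps}\}$, and $\{e^{(g-c(\cdot,y))/\eps}\}$ are uniformly bounded and equicontinuous. The last is also bounded away from zero. Almost surely, $\hat\mu_n\to\mu$ and $\hat\nu_n\to\nu$ weakly, and then the integrals converge uniformly over these families. Hence $\sup_{\cG(a)}|\widehat\Gamma-\Gamma|\to0$. Since $\cF_{k,d}(a)\subset\cG(a)$ for every $k$, the claim follows.\qed

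\subsection{Proof of Theorem \ref{thm:width}}\label{app:width}

Let $\mu_0$ be the uniform law on the shell $S=\{z\in\RR^q:5q\leq\|z\|\leq5q+2\}$, and let $\mu$ be the image of $\mu_0^{\otimes m}$ under $z\mapsto\eps z$. It is supported in the ball of radius $6q\eps\sqrt m\leq1$. By Lemma \ref{lem:pot}(a), we can choose $\nu$ so that $\varphi=\varphi_{\rho_{q,m}}$ is an EOT potential. Write $\ell=\ell_q$.

\medskip
\noindent\underline{One block.} The unit sphere of $\RR^q$ is covered by at most $3^q$ caps of chordal radius one, so $\mathbb P(\Theta_q\geq\frac12)\geq3^{-q}$. Thus $\log\ell(r)\geq r/2-q\log3\geq r/4$ for $r\geq5q$. As $\log\ell$ is convex and vanishes at zero,
\begin{equation}\label{eq:growth}
\ell(r+1)\geq e^{1/4}\ell(r)\qquad(r\geq5q).
\end{equation}
Define the smooth, compactly supported function $G(z)=-\int_{\|z\|}^\infty\chi(r-5q-1)\,dr$ on $\RR^q$. Its Hessian is supported in $S$. The eigenvalues of the Hessian are $\chi'(\|z\|-5q-1)$, once, and $\chi(\|z\|-5q-1)/\|z\|$, with multiplicity $q-1$. Its trace norm is therefore at most $C_7\coloneqq\|\chi'\|_\infty+1$.

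By rotation invariance and integration by parts, for $t>0$,
\begin{equation}\label{eq:lambda}
\int\nabla^2G(z)\,e^{-t\ell(\|z\|)}d\mu_0(z)=\frac{\lambda(t)}qI_q,\qquad\lambda(t)=\frac{\int\chi(r-5q-1)\big(-\partial_re^{-t\ell(r)}\big)r^{q-1}dr}{\int_{5q}^{5q+2}r^{q-1}dr}.
\end{equation}
On $[5q,5q+2]$, the factor $r^{q-1}$ varies by a ratio of at most $e^{2/5}<2$. Consequently,
\[
\lambda(t)\geq\tfrac18\big(e^{-t\ell(5q+1/2)}-e^{-t\ell(5q+3/2)}\big)\geq0.
\]
When $t\ell(5q+\frac12)\in[1,2]$, inequality \eqref{eq:growth} gives $\lambda(t)\geq\frac18e^{-2}(1-e^{-1/4})\geq1/300$. Hence
\begin{equation}\label{eq:lambdaint}
\int_0^\infty\lambda(t)^m\frac{dt}t\geq300^{-m}\log2.
\end{equation}

\medskip
\noindent\underline{The test function.} Fix $f\in\cR_{k,d}$ with $k\leq q^m/2$. Let $w_{j,1},\dots,w_{j,m}\in\RR^q$ be the blocks of its $j$th direction, and set $W_j=w_{j,1}\otimes\dots\otimes w_{j,m}$. Let $P$ be the orthogonal projection of $(\RR^q)^{\otimes m}$ onto $\{W_1,\dots,W_k\}^\perp$, so that $\tr P\geq q^m/2$. Define
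\[
\Psi(z)\coloneqq\tr\Big[P\,\big(\nabla^2G(z_1)\otimes\dots\otimes\nabla^2G(z_m)\big)\Big].
\]
This function is supported in $S^m$. The trace norm is multiplicative under tensor products, so $|\Psi|\leq C_7^m$.

We can write $\Psi=\mathcal D\prod_iG(z_i)$, where $\mathcal D=\tr[P(\nabla^2_{z_1}\otimes\dots\otimes\nabla^2_{z_m})]$ is a homogeneous differential operator of order $2m$ with constant coefficients. It annihilates quadratic polynomials. For smooth $u:\RR\to\RR$,
\[
\mathcal D\big[u(w_j\cdot z)\big]=u^{(2m)}(w_j\cdot z)\,\langle PW_j,W_j\rangle=0.
\]
The density of $\mu_0^{\otimes m}$ is constant on $S^m$. Integrating by parts, we see that the signed measure $\gamma=\Psi\,\mu_0^{\otimes m}$ annihilates quadratic polynomials and the functions $u(w_j\cdot z)$. By uniform approximation on compact intervals, $u$ may be any continuous function.

\medskip
\noindent\underline{Conclusion.} Let $h=(f-\varphi)/\eps$, so that $h(\eps z)=f(\eps z)/\eps-\eps\|z\|^2/2+\log L_{\rho_{q,m}}(z)$. For any $t_0\in\RR$, the preceding paragraph, \eqref{eq:frullani}, and \eqref{eq:lambda} give
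\[
-\int\big(h(\eps z)-t_0\big)\,d\gamma(z)=-\int\log L_{\rho_{q,m}}d\gamma=\frac{\tr P}{q^m}\int_0^\infty\lambda(t)^m\frac{dt}t.
\]
By \eqref{eq:lambdaint} and the bound on $\Psi$, we get $\|h-t_0\|_{L^1(\mu)}\geq\frac{\log2}2(300C_7)^{-m}$. Finally, apply \eqref{eq:KLbounds} with $r=6q\eps\sqrt m$. Since $m\geq q^2$, we have $4r/\eps\leq24m$, and the theorem follows.\qed

\subsection{Proof of Corollary \ref{cor:threshold}}\label{app:cor}

Assume (i). Then $H(d,\eps_d)\leq\eps_d^{-2}=O(\log d)$, and Theorem \ref{thm:weights} gives (ii). The quantities $\eps_d^{-1}$ and $e^{2/\eps_d}$ are also polynomially bounded. Hence \eqref{eq:total} gives (iii), and \eqref{eq:approx} with \eqref{eq:gap} gives (iv).

For the converses, it suffices to show $d\wedge\eps_d^{-2}=O(\log d)$, since the minimum must then equal $\eps_d^{-2}$ for large $d$. Under (ii), this follows from Theorem \ref{thm:weights} and \eqref{eq:H}. Statement (iii) implies (ii), by the last part of Theorem \ref{thm:rate} and Fatou's lemma.

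Under (iv), let $C$ be the constant of Theorem \ref{thm:width}, and fix an integer $q$ with $\log q\geq CN+1$. Set $m=\lfloor(d\wedge\eps_d^{-2})/(36q^2)\rfloor$. If $m\geq q^2$, take $\delta=e^{-Cm}/2$. Theorem \ref{thm:width} then forces $q^m/2<(2de^{Cm})^N$, so $m\leq\log2+N\log(2d)$. Thus $m=O(\log d)$ whether or not $m\geq q^2$.\qed

\section{Proofs of Technical Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:pot}}

(a) The Schr\"odinger system gives $\varphi(x)=-\eps\log\int e^{(\psi(y)-c(x,y))/\eps}d\nu(y)$. Expanding the square shows that $\varphi-\varphi_\rho$ is constant for $d\rho\propto e^{(\psi(y)-\|y\|^2/2)/\eps}d\nu$.

Conversely, given $\mu$ and $\rho$, put $v(y)=\int e^{x\cdot y/\eps}L_\rho(x/\eps)^{-1}d\mu(x)$ and $d\nu=v\,d\rho$. By Fubini's theorem, $\nu\in\cP(B)$. With $\psi(y)=\frac12\|y\|^2-\eps\log v(y)$, the pair $(\varphi_\rho,\psi)$ has
\[
p(x,y)=\frac{e^{x\cdot y/\eps}}{L_\rho(x/\eps)\,v(y)},
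\]
which satisfies the Schr\"odinger system.

(b) We have $p(x,y)p(x',y')=e^{(x-x')\cdot(y-y')/\eps}p(x,y')p(x',y)$, and the exponent is at most $4r/\eps$ in absolute value. Integrating $(x',y')$ against $\mu\otimes\nu$ gives the bounds on $p$.

Let $t_y=\log\int e^hp(\cdot,y)\,d\mu$. Then $f^{c,\eps}(y)=\psi(y)-\eps t_y$ and $d\pi^\eps_f/d\pi^\eps_\star=e^{h(x)-t_y}$. With $\Phi(s)=e^s-1-s$, it follows that
\[
\frac{\Gamma(\varphi)-\Gamma(f)}\eps=\int t_y\,d\nu(y)-\int h\,d\mu=\KL(\pi^\eps_\star\|\pi^\eps_f)=\int\Phi\big(h(x)-t_y\big)\,p\,d\mu\otimes\nu.
\]
This proves \eqref{eq:gap}. Next, $\Phi(s)\geq\Phi(-|s|)$. On $[0,\infty)$, the function $s\mapsto\Phi(-s)$ is convex, increasing, and at least $(1\wedge s)^2/3$. The lower bound on $p$ and Jensen's inequality in $x$ give the first inequality in \eqref{eq:KLbounds}. For the second, use $t_y\leq\int e^hp(\cdot,y)\,d\mu-1$ to bound the divergence by $\int\Phi(h)\,d\mu$, and add $\int\Phi(-h)\,d\mu\geq0$.\qed

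\subsection{Proof of Lemma \ref{lem:inf}}

(a) The maximum exists because $\Gamma$ is continuous in the uniform norm. The first inequality holds because $\cF_{k,d}(a)\subset\cG(a)$. For the second, we use Maurey's sampling argument; see \cite{Bar93}. Let $g$ be a maximizer and $\beta$ its measure, with total variation $\|\beta\|\leq2a$. We may assume $\beta\neq0$. Draw $(w_i,b_i)_{i\leq k}$ independently from $|\beta|/\|\beta\|$, set $\beta_i=k^{-1}\|\beta\|\frac{d\beta}{d|\beta|}(w_i,b_i)$, and keep the affine part of $g$. This defines a random $f\in\cF_{k,d}(a)$ with $\EE f=g$ on $B$.

Each neuron of $f$ contributes a value in $[-4a/k,4a/k]$. By Hoeffding's lemma,
\[
\EE\,e^{f(x)/\eps}\leq e^{g(x)/\eps}\,e^{8a^2/(\eps^2k)}\qquad(x\in B).
\]
Jensen's inequality then gives $\EE f^{c,\eps}\geq g^{c,\eps}-8a^2/(\eps k)$. Hence $\EE\,\Gamma(f)\geq\Gamma(g)-8a^2/(\eps k)$.

(b) By (a), $a$ is admissible exactly when $\max_{\cG(a)}\Gamma=\OT^\eps(\mu,\nu)$ for all pairs. Since $\Gamma$ is invariant under additive constants, Lemma \ref{lem:pot}(a) shows that the stated condition is sufficient. Conversely, let $a$ be admissible and fix $\rho$. Take $\mu$ uniform on $B$ and $\nu$ as in Lemma \ref{lem:pot}(a). By \eqref{eq:gap} and \eqref{eq:KLbounds}, a maximizer $g\in\cG(a)$ differs from $\varphi_\rho$ by a constant almost everywhere, and hence everywhere by continuity.

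Finally, let $a_j\downarrow a_\star$ be admissible, and choose $t_j\in\RR$ with $\varphi_\rho+t_j\in a_j\cG(1)$. The $t_j$ are bounded and $\cG(1)$ is compact. Passing to a subsequence gives $\varphi_\rho\in a_\star\cG(1)+\RR$, so $a_\star$ is admissible.\qed

\end{document}
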